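\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\B}{\mathfrak{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ctg}{\mathrel{\triangleleft}}
\newcommand{\eps}{\varepsilon}

\title{On Distinguishability of Hypotheses without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sets of probability measures that are relatively compact in the topology of
setwise convergence are distinguishable if and only if their closures are
disjoint. We find the exact condition that replaces compactness. In every
dominated or analytic model, sets with intersecting closures are always
indistinguishable if and only if the map $Q\mapsto Q\otimes Q$ is continuous on
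the model. Thus a condition on two observations governs all sample sizes. For
arbitrary sets with intersecting closures we give a sharp lower bound on the sum
of the error probabilities in terms of a local modulus of noncompactness. For
slippage alternatives the exact condition becomes an explicit condition on the
tails of the likelihood ratios. The criterion extends to mean measures of
Poisson processes.
\end{abstract}

\section{Introduction}

Two sets of distributions are called distinguishable when both error
probabilities of some sequence of tests tend to zero uniformly over these sets.
For an independent sample one would like to decide this from the law of a single
observation. The known topological criteria of this kind rest on compactness.

The subject goes back to Kraft \cite{kr} and to Hoeffding and Wolfowitz
\cite{hw}. Le Cam and Schwartz \cite{ls} gave a necessary and sufficient
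condition involving the $n$-fold product measures for all $n$, and showed that
on compact sets the case $n=1$ is enough. Ermakov \cite[Theorem 2.1]{e13}, see
also \cite[Theorem 4.1]{e17}, obtained the following criterion in the
$\tau$-topology, that is, the topology of setwise convergence.
\begin{itemize}
\item[(A)] If $\Theta_0$ and $\Theta_1$ are both relatively compact and their
closures meet, then they are indistinguishable.
\item[(B)] If one of the sets is relatively compact and the closures are
disjoint, then they are distinguishable, with exponentially small errors.
\end{itemize}
Both papers leave open whether (A) holds without compactness. They point to an
obstacle: by an example of Peres, the map $Q\mapsto Q\otimes Q$ is not
$\tau$-continuous (see \cite[8.10.116]{bo}). This discontinuity in fact refutes
(A) for general sets, by the easy part of Theorem \ref{t2} below. The question
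is therefore in which models (A) is true.

Other work has either restricted the problem or kept all sample sizes in the
criterion. Dembo and Peres \cite{dp} characterized discernibility under an
integrability assumption on the densities. Boeken, Skapinakis, Genin and Mooij
\cite{bs} used tests with open decision regions, and their characterization of
uniform consistency assumes precompactness. Larsson, Ramdas and Ruf \cite{lr}
computed the minimax risk for arbitrary hypotheses through closed convex hulls
in the space of finitely additive measures. For an independent sample their
formula has to be applied to each $n$ separately, and the characterization of
sequential testability by Ramdas \cite{ra} likewise involves all block lengths.
In learning theory, Feldman and Ghazi \cite{fg} showed that queries on $k+1$
observations can be much stronger than queries on $k$, and that queries on one
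observation suffice for uniformly bounded densities.

Our goal is to replace compactness in (A) by a condition that is both necessary
and sufficient. We prove that, in dominated and in analytic models, the
discontinuity of $Q\mapsto Q\otimes Q$ is the only obstacle. We also prove a
sharp quantitative form of (A) for completely arbitrary sets. As far as we know,
both results are new.

The setting is as follows. Let $\Lambda$ be the set of probability measures on a
measurable space $(\Omega,\B)$. We observe i.i.d.\ $X_1,\dots,X_n$ and test
$\Theta_0\subset\Lambda$ against $\Theta_1\subset\Lambda$. A test on $\Omega^n$
is a function $K:\Omega^n\to[0,1]$ measurable for the product $\sigma$-field.
Put
\[
\alpha(K)=\sup_{P\in\Theta_0}P^n(K),\qquad
\beta(K)=\sup_{Q\in\Theta_1}Q^n(1-K),\qquad
r_n(\Theta_0,\Theta_1)=\inf_K\{\alpha(K)+\beta(K)\}.
\]
The sequence $r_n$ is nonincreasing. The sets are \emph{distinguishable} if
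$r_n\to0$ and \emph{indistinguishable} if $r_n=1$ for all $n$. There is no third
case. If $r_m<1$, then averaging a test over disjoint blocks of length $m$ and
applying Hoeffding's inequality gives $r_n\le e^{-cn}$ for large $n$.

Section \ref{s2} states the results. Subsection \ref{s21} gives the exact
condition, and subsection \ref{s22} gives the bound for arbitrary sets.
Subsections \ref{s23} and \ref{s24} treat slippage alternatives and Poisson
processes. The proofs are in Sections \ref{s3} and \ref{s4}.

We write $Q(g)=\int g\,dQ$ and $\var(R,P)=\sup_B|R(B)-P(B)|$. For $t>0$ put
\[
e_t(R,P)=\sup_B\{R(B)-tP(B)\}.
\]
This is the total mass of $(R-tP)^+$, and $R(K)\le e_t(R,P)+tP(K)$ for every
test $K$. A sequence $R_j$ is contiguous to $P$, written $R_j\ctg P$, if
$P(B_j)\to0$ implies $R_j(B_j)\to0$. Equivalently,
\begin{equation}\label{ctg}
\lim_{t\to\infty}\limsup_{j\to\infty}e_t(R_j,P)=0 .
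\end{equation}

\section{Main Results}\label{s2}

\subsection{Hypothesis testing on a probability measure: the exact condition}
\label{s21}

Let $\tau_k$ be the coarsest topology on $\Lambda$ in which $Q\mapsto Q^k(K)$ is
continuous for every test $K$ on $\Omega^k$. Then
$\tau=\tau_1\subset\tau_2\subset\cdots$. We write $\cl_k$ for the closure in
$\tau_k$ and $\cl=\cl_1$. Topological terms refer to $\tau$ unless stated
otherwise.

We call a set $M\subset\Lambda$ \emph{admissible} in either of two cases.
\begin{itemize}
\item \emph{Dominated case.} All members of $M$ are absolutely continuous with
respect to one probability measure $\nu$. Here a prior on $S\subset M$ is a
finitely supported probability measure on $S$.
\item \emph{Analytic case.} The space $(\Omega,\B)$ is standard Borel and $M$ is
an analytic (for instance, Borel) subset of $\Lambda$, for the $\sigma$-field
generated by the maps $Q\mapsto Q(B)$. Here a prior on $S\subset M$ is a
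probability measure carried by a Borel subset of $S$.
\end{itemize}
Compact sets are dominated \cite[Theorem 2.6]{ga}, so they are admissible.

For a prior $\pi$ put $\pi^{(n)}=\int Q^n\,\pi(dQ)$. Priors $\pi_j$
\emph{concentrate at $P$ in $\tau_k$} if
\[
\int|Q^k(K)-P^k(K)|\,\pi_j(dQ)\to0\quad\text{for every test $K$ on $\Omega^k$.}
\]

\begin{thm}\label{t1}
Let $M$ be admissible, and take closures relative to $M$. The following are
equivalent.
\begin{itemize}
\item[i.] Any sets $\Theta_0,\Theta_1\subset M$ whose closures meet are
indistinguishable.
\item[ii.] For every $\Theta_0\subset M$ with compact closure and every
$\Theta_1\subset M$, the two sets are distinguishable if and only if their
closures are disjoint.
\item[iii.] The map $Q\mapsto Q\otimes Q$ is $\tau$-continuous on $M$.
\item[iv.] Whenever priors $\pi_j$ on $M$ concentrate in $\tau$ at a point
$P\in M$, we have $\pi_j^{(2)}\ctg P^2$.
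\end{itemize}
\end{thm}

Compact sets satisfy iii by \cite{ls}, so (A) is the special case
$M=\cl\Theta_0\cup\cl\Theta_1$. Example 2.1 below satisfies iii although it is
as far from compactness as possible.

Theorem \ref{t1} follows from a local statement, which holds at every level of
the Le Cam--Schwartz hierarchy.

\begin{thm}\label{t2}
Let $M$ be admissible, $P\in M$ and $k\ge1$. The following are equivalent.
\begin{itemize}
\item[i.] Every $\Theta\subset M$ with $P\in\cl_k\Theta$ is indistinguishable
from $\{P\}$.
\item[ii.] The identity map $(M,\tau_k)\to(M,\tau_{k+1})$ is continuous at $P$.
\item[iii.] Whenever priors $\pi_j$ on $M$ concentrate at $P$ in $\tau_k$, we
have $\pi_j^{(k+1)}\ctg P^{k+1}$.
\item[iv.] For every $n$, the identity map $(M,\tau_k)\to(M,\tau_n)$ is
continuous at $P$.
\end{itemize}
\end{thm}

So if two consecutive topologies agree on $M$, then all later ones agree with
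them. Taking $M=\Theta\cup\{P\}$ and $k=1$ gives another consequence. If $\Theta$
is admissible, $P\in\cl\Theta$, and $r_n(\{P\},\Theta)<1$ for some $n$, however
large, then some $\Theta'\subset\Theta$ has $P\in\cl\Theta'$ and
$r_2(\{P\},\Theta')<1$.

\medskip\noindent\emph{Remark 2.1.} The step from two observations to all $n$ is
not a general property of polynomials. On the unit ball of $\ell_3$ every
continuous quadratic form is weakly continuous, by Pitt's theorem, while
$\sum x_i^3$ is not. Our proof uses positivity, through posterior distributions.

\medskip
The remaining compactness assumption, the one on $\Theta_0$ in Theorem
\ref{t1} ii, cannot be dropped.

\begin{thm}\label{t3}
Let $M$ be admissible, closed in $\Lambda$ and without isolated points. Then
distinguishability is equivalent to disjointness of the closures for all pairs
$\Theta_0,\Theta_1\subset M$ if and only if $M$ is compact.
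\end{thm}

\subsection{A sharp bound for arbitrary sets of hypotheses}\label{s22}

We do not know whether admissibility can be omitted from Theorem \ref{t1}. The
next result needs no assumption on the sets. For $P\in\cl\Theta$ define the
local modulus of noncompactness
\[
\omega(\Theta,P)=\inf\bigl\{a\ge0:\
P\in\cl\{Q\in\Theta: e_t(Q,P)\le a\}\ \text{for some }t>0\bigr\}\in[0,1].
\]
Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. For $a,b\in[0,1]$ put
\[
\Psi_n(a,b)=\Pr\bigl(\#\{r:U_r\le a\}\le1,\ \ \#\{r:U_r>1-b\}\le1\bigr).
\]
For example, $\Psi_n(a,0)=(1-a)^n+na(1-a)^{n-1}$. In general
$\Psi_n(a,b)\ge1-\binom n2(a^2+b^2)$.

\begin{thm}\label{t4}
The following hold.
\begin{itemize}
\item[i.] Let $\Theta_0,\Theta_1\subset\Lambda$ be arbitrary, let
$P\in\cl\Theta_0\cap\cl\Theta_1$, and put $\omega_i=\omega(\Theta_i,P)$. Then
\begin{equation}\label{sharp}
r_n(\Theta_0,\Theta_1)\ge\Psi_n(\omega_0,\omega_1)\qquad\text{for all }n.
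\end{equation}
\item[ii.] For all $\omega_0,\omega_1\in[0,1]$ there are $\Theta_0,\Theta_1,P$
with these moduli for which \eqref{sharp} is an equality for every $n$.
\item[iii.] If $\Theta$ is relatively compact, then $\omega(\Theta,P)=0$ for all
$P\in\cl\Theta$.
\end{itemize}
\end{thm}

Since $\Psi_n(0,0)=1$, this again contains (A). It also shows that
noncompactness acts only at second order: at least $1/\omega$ observations, up
to a constant, are needed for a useful test when both moduli are at most
$\omega$.

\subsection{Hypothesis testing against slippage alternatives}\label{s23}

Let $(E,\lambda)$ be a probability space, $\Omega=E^{\mathbb N}$ and
$P=\lambda^{\mathbb N}$. Let $f_1,f_2,\dots$ be probability densities with
respect to $\lambda$, none of them a.e.\ equal to $1$. Let $Q_i$ have density
$f_i(x_i)$ with respect to $P$, so that only the $i$th coordinate changes its
law. Put
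\[
M=\{P,Q_1,Q_2,\dots\},\qquad G_i(u)=\int_{\{f_i>u\}}f_i\,d\lambda .
\]
Uniform integrability of the densities means that $\sup_iG_i(u)\to0$ as
$u\to\infty$. Consider the following much weaker condition.
\begin{itemize}
\item[(T)] For every $\delta>0$ there are $\eps>0$ and $u_0\ge1$ such that, for
all $i$ and all $u\ge u_0$, the inequality $G_i(u^2)\le\eps$ implies
$G_i(u)\le\delta$.
\end{itemize}

\begin{thm}\label{t5}
If {\rm(T)} holds, then $M$ has the properties listed in Theorem \ref{t1}. If
each density occurs infinitely often in the sequence $(f_i)$, then {\rm(T)} is
also necessary for them.
\end{thm}

\noindent\emph{Example 2.1 (scale).} Let $\lambda$ be the exponential law with
mean $1$, and let the $i$th coordinate be exponential with mean $s_i>1$ under
$Q_i$. For $u\ge1$ we have $G_i(u)=(s_iu)^{-1/(s_i-1)}$, so
$G_i(u)^2\le G_i(u^2)$. Hence (T) holds for every sequence $(s_i)$. Now take
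$s_i=\sqrt{\log(i+2)}$ and $\Theta_1=\{Q_i:i\ge1\}$. Then $P\in\cl\Theta_1$, so
$\{P\}$ and $\Theta_1$ are indistinguishable. Yet $\omega(\Theta_1,P)=1$, the
largest possible value.

\medskip\noindent\emph{Example 2.2 (location).} Let $\lambda=N(0,1)$ and fix an
integer $d\ge2$. Under $Q_i$ let the $i$th coordinate be $N(\mu_i,1)$, where
$\mu_i^2=2\log i/(d-\frac12)$. Put $\Theta_1=\{Q_i:i\ge m\}$. For large $m$,
\[
P\in\cl_{d-1}\Theta_1,\qquad r_{d-1}(\{P\},\Theta_1)=1,\qquad
r_d(\{P\},\Theta_1)<1 .
\]
Thus (A) fails for a countable family of equivalent Gaussian measures, and the
failure can first appear at any given sample size. The threshold used here is
the classical one for sparse signals \cite{is}. With $\Theta_1$ as the null
hypothesis and $d\ge3$, the example also gives a negative answer to the question
in \cite[Remark 3.5]{ra} whether certificates based on two observations always
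suffice.

\medskip
The remaining claims in both examples are verified in Section \ref{s4}.

\subsection{Hypothesis testing on a mean measure of a Poisson process}\label{s24}

Suppose we observe $n$ independent Poisson processes with the same finite mean
measure $\mu$. Finite measures carry the topology of setwise convergence. Add an
atom $*$ to $\Omega$ and put $\tilde\mu=(\mu+\delta_*)/(1+\mu(\Omega))$. A set
$M$ of finite measures is called admissible if $\{\tilde\mu:\mu\in M\}$ is
admissible. The next theorem replaces the compactness assumption in the Poisson
analogue of (A) from \cite{e13}.

\begin{thm}\label{t6}
Let $M$ be an admissible set of mean measures. All pairs of subsets of $M$ whose
closures meet in $M$ are indistinguishable if and only if
$\mu\mapsto\mu\otimes\mu$ is continuous on $M$.
\end{thm}

\section{Proofs of Theorems of subsection \ref{s21}}\label{s3}

The first lemma reduces concentration to contiguity.

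\begin{lemma}\label{l1}
Let $\A$ be an algebra generating $\B$. Suppose that
$\int|Q(A)-P(A)|\,\pi_j(dQ)\to0$ for all $A\in\A$. Then $\pi_j$ concentrate at
$P$ in $\tau_l$ if and only if $\pi_j^{(l)}\ctg P^l$.
\end{lemma}

\begin{proof}
Concentration gives $\pi_j^{(l)}(B)\to P^l(B)$ for each $B$. Suppose that
$P^l(B_j)\to0$ while $\pi_j^{(l)}(B_j)\ge\delta>0$ for infinitely many $j$. Among
these $j$ choose an infinite set $J$ with $\sum_{j\in J}P^l(B_j)<\delta$. The
set $B=\bigcup_{j\in J}B_j$ gives a contradiction.

Conversely, let $K$ be a test on $\Omega^l$. Choose a test $L$ that is a finite
linear combination of indicators of products of sets from $\A$ and satisfies
$P^l(|K-L|)\le\eps$. By assumption $\int|Q^l(L)-P^l(L)|\,d\pi_j\to0$. Hence
\[
\limsup_j\int|Q^l(K)-P^l(K)|\,d\pi_j\le
\limsup_je_t(\pi_j^{(l)},P^l)+(t+1)\eps .
\]
Let $\eps\to0$, then $t\to\infty$, and use \eqref{ctg}.
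\end{proof}

The second lemma supplies priors. Its dominated case is the theorem of Kraft and
Le Cam \cite{kr}. Its analytic case is a variant of Mokobodzki's separation
results for sets of measures (see \cite{ta}). We claim no novelty for it and
include a proof for completeness.

\begin{lemma}\label{l2}
Let $S$ be admissible and $r_k(\{P\},S)=1$. For every $\eps\in(0,1)$ there are a
$\tau$-closed set $F\subset S$ and a prior $\pi$ on $F$ with
$\var(\pi^{(k)},P^k)<\eps$.
\end{lemma}

\begin{proof}
In the dominated case we may assume $P\ll\nu$. If $P^k$ were outside the closed
convex hull of $\{Q^k:Q\in S\}$ in $L_1(\nu^k)$, the Hahn--Banach theorem would
give a test with $\alpha+\beta<1$. So a finite $F$ suffices.

In the analytic case give $\Omega$ a compact metrizable topology that generates
$\B$. In this paragraph and the next two, $\Lambda$ carries the weak topology,
which is compact and metrizable. For $T\subset\Lambda$ put $c(T)=r_k(\{P\},T)$,
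with $c(\emptyset)=0$. This set function is monotone and bounded. We check the
other two properties of a capacity.

Let $T_i\uparrow T$ and $c^*=\sup_ic(T_i)$. Choose tests $K_i$ with
$P^k(K_i)+Q^k(1-K_i)\le c^*+1/i$ for all $Q\in T_i$. By weak compactness in
$L_2(P^k)$ and Mazur's theorem, there are convex combinations $L_i$ of
$K_i,K_{i+1},\dots$ that converge $P^k$-a.e. They satisfy the same inequality.
Put $K=\limsup L_i$ at every point. Fatou's lemma gives
$P^k(K)+Q^k(1-K)\le c^*$ for each $Q\in T$. Thus $c(T)=c^*$. Next let $F$ be
compact and $c(F)<a'<a$. By the Vitali--Carath\'eodory theorem, a test can be
increased to a lower semicontinuous test with arbitrarily small increase of its
$P^k$-integral. So for some lower semicontinuous test $L$ the set
$V=\{Q:P^k(L)+Q^k(1-L)<a'\}$ contains $F$. This set is open and $c(V)<a$.

Choquet's theorem \cite[Theorem 30.13]{ke} states that the capacity of an
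analytic set is the supremum of the capacities of its compact subsets. So there
is a weakly compact $F\subset S$ with $c(F)>1-\eps$. Such a set is
$\tau$-closed. The priors on $F$ form a compact convex set. For a continuous
test $K$, the function $P^k(K)+\pi^{(k)}(1-K)$ is continuous in $\pi$, and it is
affine in each argument. The minimax theorem \cite{fa} gives
\[
c(F)\le\inf_{K\text{ continuous}}\max_\pi\{P^k(K)+\pi^{(k)}(1-K)\}
=\max_\pi\{1-\var(\pi^{(k)},P^k)\}.\qedhere
\]
\end{proof}

For a prior $\rho$ on $S$, let $\rho^z$ be the posterior given one observation
$z$. It exists by Bayes' formula in the dominated case and by disintegration in
the analytic case. We choose it to be a prior on $S$ for every $z$. With
$B_z=\{x:(z,x)\in B\}$, we have for all $l\ge1$
\begin{equation}\label{post}
\rho^{(l+1)}(B)=\int(\rho^z)^{(l)}(B_z)\,\rho^{(1)}(dz).
\end{equation}
The third lemma shows that contiguity for $k+1$ observations passes to the
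posterior for $k$ observations.

\begin{lemma}\label{l3}
If $\B$ is countably generated, then for all $t>0$
\[
\int e_t\bigl((\rho^z)^{(k)},P^k\bigr)\,\rho^{(1)}(dz)\le
t^{-1/2}+e_{\sqrt t}\bigl(\rho^{(k+1)},P^{k+1}\bigr).
\]
\end{lemma}

\begin{proof}
The Hahn decomposition gives a set $G$ such that $\rho^{(1)}\ge t^{-1/2}P$ on
subsets of $G$ and $\rho^{(1)}(\Omega\setminus G)\le t^{-1/2}$. The integrand is
at most $1$, so $\Omega\setminus G$ contributes at most $t^{-1/2}$.

The supremum defining $e_t$ may be taken over a countable generating algebra.
Hence the integrand is measurable. Let $D_z$ be the first set of this algebra
that attains the supremum within $\eps$. The set $D=\{(z,x):z\in G,\ x\in D_z\}$
is measurable. By \eqref{post}, the integral over $G$ is at most
\[
\eps+\rho^{(k+1)}(D)-t\int_GP^k(D_z)\,\rho^{(1)}(dz)\le
\eps+\rho^{(k+1)}(D)-\sqrt t\,P^{k+1}(D).
\]
Let $\eps\to0$.
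\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We use the following observation. If $(M,\tau_k)\to(M,\tau_n)$ is discontinuous
at $P$, then there are a test $K$ on $\Omega^n$ and $\eta>0$ such that
\begin{equation}\label{bad}
P\in\cl_k\Theta,\qquad\text{where }
\Theta=\{Q\in M:Q^n(K)\ge P^n(K)+\eta\}.
\end{equation}
Indeed, this holds for the set where $|Q^n(K)-P^n(K)|\ge\eta$, and we may replace
$K$ by $1-K$.

\emph{iv implies i.} We have $P\in\cl_n\Theta$ for every $n$. So every test $K$
on $\Omega^n$ satisfies $\beta(K)\ge P^n(1-K)=1-\alpha(K)$.

\emph{i implies ii.} Otherwise \eqref{bad} holds with $n=k+1$, and
$r_{k+1}(\{P\},\Theta)\le1-\eta$.

\emph{ii implies iii.} Concentration in $\tau_k$ means that $\pi_j(U)\to1$ for
every basic $\tau_k$-neighbourhood $U$ of $P$. By ii, the priors also
concentrate in $\tau_{k+1}$. Apply Lemma \ref{l1} with $\A=\B$.

\emph{iii implies iv.} Suppose that \eqref{bad} holds for some $n>k$. We derive
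a contradiction in three steps.

\emph{Step 1. We may assume that $\B$ is countably generated.} Only the
dominated case needs an argument. There $\tau_k$ is induced by the weak topology
of $L_1(\nu^k)$. By Kaplansky's theorem \cite[Chapter 3]{fh}, a point in the weak
closure of a subset of a Banach space lies in the weak closure of a countable
part of that subset. So $P\in\cl_k\Theta'$ for a countable
$\Theta'\subset\Theta$. Let $\B'$ be generated by the $\nu$-densities of the
members of $M'=\Theta'\cup\{P\}$. Replacing a test on $\Omega^l$ by its
$\nu^l$-conditional expectation given $(\B')^{\otimes l}$ does not change its
integral under $Q^l$ for $Q\in M'$. Hence iii and \eqref{bad} both remain true
for $M'$ on $(\Omega,\B')$.

\emph{Step 2. Choice of priors.} Let $\A=\{A_1,A_2,\dots\}$ be a countable
algebra generating $\B$, and put
\[
S_j=\{Q\in\Theta:|Q(A_i)-P(A_i)|<1/j\ \text{ for }i\le j\}.
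\]
Any sequence of priors on the sets $S_j$ satisfies the assumption of Lemma
\ref{l1}. Each $S_j$ is admissible and $P\in\cl_kS_j$, so $r_k(\{P\},S_j)=1$.
Lemma \ref{l2} gives priors $\pi_j$ on $S_j$ with
$\var(\pi_j^{(k)},P^k)\to0$. In particular $\pi_j^{(k)}\ctg P^k$.

Consider the following statement.
\begin{itemize}
\item[$H(l)$:] If $\rho_j$ are priors on $S_j$, where $j$ runs through an
infinite set of integers, and $\rho_j^{(k)}\ctg P^k$, then
$\rho_j^{(l)}\ctg P^l$.
\end{itemize}
If $H(n)$ holds, then $\pi_j$ concentrate at $P$ in $\tau_n$ by Lemma \ref{l1}.
This is impossible, because they are carried by $\Theta$. So it is enough to
prove $H(l)$ for all $l>k$. The statement $H(k+1)$ follows from Lemma \ref{l1}
and iii.

\emph{Step 3. $H(l)$ implies $H(l+1)$ for $l>k$.} The idea of fixing one
argument of a test also appears in \cite{fg}. Here we condition the prior on
that argument. Let $\rho_j^{(k)}\ctg P^k$. By $H(k+1)$ we have
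$\rho_j^{(k+1)}\ctg P^{k+1}$, and so $\rho_j^{(1)}\ctg P$. Suppose that, along a
subsequence, there are sets $B_j\subset\Omega^{l+1}$ with
\[
p_j=P^{l+1}(B_j)\to0,\qquad\rho_j^{(l+1)}(B_j)\ge2\delta>0 .
\]
By Lemma \ref{l3} and \eqref{ctg}, for each $i\ge1$ there are $t_i$ and $j_i$
such that
\[
\int e_{t_i}\bigl((\rho_j^z)^{(k)},P^k\bigr)\,\rho_j^{(1)}(dz)
\le\tfrac12\,\delta\,4^{-i}\qquad\text{for }j\ge j_i .
\]
Draw $z$ from $\rho_j^{(1)}$ and consider three events:
\begin{itemize}
\item[(a)] $(\rho_j^z)^{(l)}((B_j)_z)\ge\delta$;
\item[(b)] $P^l((B_j)_z)\le\sqrt{p_j}$;
\item[(c)] $e_{t_i}((\rho_j^z)^{(k)},P^k)\le2^{-i}$ for all $i$ with $j_i\le j$.
\end{itemize}
By \eqref{post}, event (a) has probability at least $\delta$. The complement of
(b) has $P$-measure at most $\sqrt{p_j}$, so its probability tends to zero by
contiguity. By Markov's inequality, (c) fails with probability at most
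$\sum_i\delta2^{-i}/2=\delta/2$. Hence for all large $j$ some point $z_j$
satisfies (a), (b) and (c).

The posterior $\sigma_j=\rho_j^{z_j}$ is a prior on $S_j$. By (c) and
\eqref{ctg}, $\sigma_j^{(k)}\ctg P^k$. By (a) and (b), $\sigma_j^{(l)}$ is not
contiguous to $P^l$. This contradicts $H(l)$ and completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Apply Theorem \ref{t2} with $k=1$ at every point of $M$. It shows that iii and
iv are equivalent. With $\Theta_0=\{P\}$, it also shows that each of i and ii
implies iii.

Assume iii, and let $P\in M$ lie in both closures. By Theorem \ref{t2}, $P$ lies
in both $\tau_n$-closures for every $n$. So $\alpha(K)\ge P^n(K)$ and
$\beta(K)\ge P^n(1-K)$ for every test $K$. This proves i.

It remains to derive ii from i, and for this we need only (B). We recall its
proof from \cite{e13}. Each point of the compact closure of $\Theta_0$ has a
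basic neighbourhood that misses $\Theta_1$. Finitely many of these
neighbourhoods, with their radii halved, cover $\Theta_0$. Hence there are sets
$A_1,\dots,A_m$ and $\delta>0$ with $\max_s|P(A_s)-Q(A_s)|\ge\delta$ for all
$P\in\Theta_0$ and $Q\in\Theta_1$. Accept $\Theta_0$ if, for some
$P\in\Theta_0$, every empirical frequency of a set $A_s$ differs from $P(A_s)$
by less than $\delta/2$. By Hoeffding's inequality both errors are at most
$2m\exp\{-n\delta^2/2\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
For compact $M$ the equivalence is given by (A) and (B). Suppose that the
equivalence holds and that $M$ is not compact.

If $\sup_{Q\in M}Q(A_j)\to0$ for every sequence $A_j\downarrow\emptyset$, then
the closure of $M$ in $[0,1]^{\B}$ consists of countably additive measures, and
$M$ is compact. So there are $A_j\downarrow\emptyset$, $\delta>0$ and
$P_j\in M$ with $P_j\in U_j=\{Q:Q(A_j)>\delta\}$. The family $(U_j)$ is locally
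finite. Indeed, each $R\in\Lambda$ has $R(A_i)<\delta$ for some $i$, and its
neighbourhood $\{Q:Q(A_i)<\delta\}$ misses $U_j$ for $j\ge i$. Therefore
$\Theta_0=\{P_j:j\ge1\}$ is closed and discrete.

Since $P_j$ is not isolated in $M$, it lies in the closure of the admissible set
$S_j=(M\cap U_j)\setminus\Theta_0$. By assumption $r_j(\{P_j\},S_j)=1$. Lemma
\ref{l2} gives a closed set $F_j\subset S_j$ with
$r_j(\{P_j\},F_j)\ge1-1/j$. By local finiteness, $\Theta_1=\bigcup_jF_j$ is
closed. It is disjoint from $\Theta_0$. But for all $j\ge n$ we have
$r_n(\Theta_0,\Theta_1)\ge r_j(\Theta_0,\Theta_1)\ge1-1/j$. So these disjoint
closed sets are indistinguishable, a contradiction.
\end{proof}

\section{Proofs of Theorems of subsections \ref{s22}--\ref{s24}}\label{s4}

The next lemma says that a product is continuous when one factor has bounded
density. It is a form of the Dunford--Pettis property of $L_1$, whose
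quantitative versions are studied in \cite{kk}.

\begin{lemma}\label{l4}
Let $C_\gamma$ and $D_\gamma$ be nets of finite measures on spaces $X$ and $Y$
that converge setwise to finite measures $C$ and $D$. If $C_\gamma\le R$ for one
finite measure $R$, then $(C_\gamma\otimes D_\gamma)(K)\to(C\otimes D)(K)$ for
every test $K$ on $X\times Y$.
\end{lemma}

\begin{proof}
The test $K$ is measurable for a product of countably generated
$\sigma$-fields. So the functions $K(\cdot,y)$ form a separable subset of
$L_1(R)$, and their distance to any fixed function is measurable in $y$. Hence
there are a measurable partition $Y_1,Y_2,\dots$ of $Y$ and tests $h_i$ on $X$
with $R(|K(\cdot,y)-h_i|)\le\eps$ for $y\in Y_i$. Choose $m$ so that
$Y'=\bigcup_{i>m}Y_i$ has $D(Y')\le\eps$. The claim holds for
$L(x,y)=\sum_{i\le m}h_i(x)1_{Y_i}(y)$. Moreover,
\[
(C_\gamma\otimes D_\gamma)(|K-L|)\le\eps D_\gamma(Y)+R(X)D_\gamma(Y').
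\]
The right side converges to a limit at most $\eps(D(Y)+R(X))$. The same bound
holds for $C\otimes D$. Let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of i in Theorem \ref{t4}]
Fix $i\in\{0,1\}$ and $a_i>\omega_i$. There are $t$ and a net
$Q_\gamma\in\Theta_i$ with $Q_\gamma\to P$ and $e_t(Q_\gamma,P)\le a_i$. Write
$Q_\gamma=C_\gamma+D_\gamma$ with $D_\gamma=(Q_\gamma-tP)^+$. Then
$0\le C_\gamma\le tP$ and $D_\gamma(\Omega)\le a_i$. By weak$^*$ compactness in
$L_\infty(P)$, a subnet of $C_\gamma$ converges setwise to a measure $C$. Along
it, $D_\gamma\to P-C\ge0$. So $P-C$ has a density $s_i$ with respect to $P$,
where $0\le s_i\le1$ and $P(s_i)\le a_i$.

Expand $Q_\gamma^n=(C_\gamma+D_\gamma)^n$ and discard the terms with two or more
factors $D_\gamma$. By repeated use of Lemma \ref{l4}, the remaining terms
converge. Hence $\liminf Q_\gamma^n(K)\ge P^n(Kv_i)$ for every test $K$, where
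\[
v_i(x)=\prod_{r=1}^n(1-s_i(x_r))+\sum_{r=1}^ns_i(x_r)\prod_{q\ne r}(1-s_i(x_q))
\in[0,1].
\]
It follows that
\[
\alpha(K)+\beta(K)\ge P^n\bigl(Kv_0+(1-K)v_1\bigr)\ge P^n(v_0v_1).
\]

Given $X_1,\dots,X_n$ drawn from $P$, let $\xi_r$ and $\zeta_r$ be independent
Bernoulli variables with means $s_0(X_r)$ and $s_1(X_r)$. Then
\[
P^n(v_0v_1)=\Pr\Bigl(\sum\xi_r\le1,\ \sum\zeta_r\le1\Bigr).
\]
The pairs $(\xi_r,\zeta_r)$ are i.i.d., with means $a=P(s_0)$ and $b=P(s_1)$.
Condition on all pairs but one. The indicator of the event becomes
$\phi(\xi_r)\psi(\zeta_r)$ with $\phi,\psi$ nonincreasing. For fixed $a$ and
$b$, its expectation is a nondecreasing function of $\Pr(\xi_r=\zeta_r=1)$. This
probability is at least $(a+b-1)^+$, with equality for the pair
$(1_{\{U_r\le a\}},1_{\{U_r>1-b\}})$. Replacing the pairs one at a time gives
$P^n(v_0v_1)\ge\Psi_n(a,b)$. Since $\Psi_n$ is continuous and nonincreasing in
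each argument, letting $a_i\downarrow\omega_i$ proves \eqref{sharp}.
\end{proof}

\begin{proof}[Proof of ii in Theorem \ref{t4}]
The construction is in the spirit of Peres's example. Let
$Y=\{0,1\}^{\mathbb N}$ carry the fair coin measure $\lambda$. Let
$\Omega=[0,1]\times Y\times Y$, with points $(u,y^0,y^1)$, and let $P$ be the
product of Lebesgue measure and two copies of $\lambda$. For $m\ge1$ and
$v\in Y$, let $R_{m,v}$ be the law of a sequence whose first $m$ terms are fair
coins and whose other terms are those of $v$. Put $I_0=[0,\omega_0]$ and
$I_1=(1-\omega_1,1]$. Define $Q^i_{m,v}$ as $P$, except that $y^i$ has law
$R_{m,v}$ when $u\in I_i$. Let $\Theta_i$ be the set of all $Q^i_{m,v}$.

For bounded measurable $h$, reverse martingale convergence and the zero--one law
give $R_{m,v}(h)\to\lambda(h)$ as $m\to\infty$, for $\lambda$-a.e.\ $v$. Applying
this to finitely many functions at once shows that $P\in\cl\Theta_i$. Since
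$R_{m,v}$ is singular to $\lambda$, we have $e_t(Q^i_{m,v},P)=\omega_i$ for all
$t\ge1$. So $\omega(\Theta_i,P)=\omega_i$.

Call two sequences equivalent if they differ in finitely many places. Two draws
from $R_{m,v}$ are equivalent, and two independent draws from $\lambda$ are a.s.\
not. Let $N_i$ be the number of observations with $u\in I_i$, and use the
following test.
\begin{itemize}
\item If $N_0\ge2$, take the first two observations with $u\in I_0$. Accept
$\Theta_0$ exactly when their coordinates $y^0$ are equivalent.
\item If $N_0\le1$ and $N_1\ge2$, take the first two observations with
$u\in I_1$. Reject $\Theta_0$ exactly when their coordinates $y^1$ are
equivalent.
\item Otherwise accept $\Theta_0$.
\end{itemize}
This test has $\alpha=0$ and $\beta=\Psi_n(\omega_0,\omega_1)$.
\end{proof}

\begin{proof}[Proof of iii in Theorem \ref{t4}]
By \cite[Theorem 2.6]{ga}, $\Theta$ is dominated and its densities are uniformly
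integrable, hence relatively weakly compact in $L_1$. By the Eberlein--\v
Smulian theorem, $P$ is the setwise limit of a sequence $Q_j\in\Theta$. Lemma
\ref{l1}, applied to point masses, gives $Q_j\ctg P$. Now use \eqref{ctg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
The model is dominated by $P$. Let a prior $\pi$ give weights $w_i$ to $Q_i$ and
$w_0$ to $P$. Sums below run over $i\ge1$ with $w_i>0$. Let $f_{i,n}$ be the
density of $Q_i^n$ with respect to $P^n$. Then $\pi^{(n)}$ has density
$F=w_0+\sum w_if_{i,n}$. Since the coordinates are independent, $F-w_if_{i,n}$
has mean at most $1$ under $Q_i^n$. Also $F$ has mean $1$ under $P^n$. Markov's
inequality gives
\begin{equation}\label{mix}
e_{2t}(\pi^{(n)},P^n)\le\pi^{(n)}(F>2t)\le
\frac1t+\sum w_i\,Q_i^n(w_if_{i,n}>t).
\end{equation}

Assume (T). Each $Q_i$ is isolated in $M$, because it is the only member whose
$i$th marginal differs from $\lambda$. So it suffices to verify iii of Theorem
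\ref{t2} at $P$ with $k=1$. Put $b(\pi,t)=\sum w_iG_i(t/w_i)$. The set
$A=\{x:w_if_i(x_i)>t\text{ for some }i\}$ has $P(A)\le1/t$ and
$\pi^{(1)}(A)\ge b(\pi,t)$. Therefore
\[
b(\pi,t)\le e_{\sqrt t}(\pi^{(1)},P)+t^{-1/2}.
\]
Let $\pi_j$ concentrate at $P$ in $\tau$. Then $\pi_j^{(1)}\ctg P$ by Lemma
\ref{l1}, so $\lim_t\limsup_jb(\pi_j,t)=0$. By (T),
$G_i(u)\le\delta+G_i(u^2)/\eps$ for $u\ge u_0$. Hence for $t\ge u_0^2$
\[
Q_i^2(w_if_{i,2}>t)\le2G_i\bigl(\sqrt{t/w_i}\bigr)\le
2\delta+2G_i(t/w_i)/\eps .
\]
By \eqref{mix},
$e_{2t}(\pi_j^{(2)},P^2)\le1/t+2\delta+2b(\pi_j,t)/\eps$. Since $\delta$ is
arbitrary, $\pi_j^{(2)}\ctg P^2$.

Now suppose that each density occurs infinitely often and that (T) fails. There
are $\delta>0$, $u_j\to\infty$ and indices $i_j$ with $G_{i_j}(u_j^2)\le1/j$ and
$G_{i_j}(u_j)>\delta$. Put $N_j=\lceil u_j^2\rceil$. Let $\pi_j$ be uniform on
$N_j$ measures $Q_i$ with $i>j$ and $f_i=f_{i_j}$. By \eqref{mix},
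$e_{2t}(\pi_j^{(1)},P)\le1/t+1/j$ for $t\ge1$. Lemma \ref{l1}, with the algebra
of cylinder sets, shows that $\pi_j$ concentrate at $P$ in $\tau$.

Let $B_j\subset\Omega^3$ be the event that, for one of these $N_j$ indices $i$,
all three observations satisfy $f_i(x_i)>u_j$. Then
$P^3(B_j)\le N_ju_j^{-3}\to0$, while $\pi_j^{(3)}(B_j)\ge\delta^3$. By Lemma
\ref{l1}, the priors do not concentrate in $\tau_3$. So iv of Theorem \ref{t2}
fails with $k=1$, and hence so does ii of that theorem.
\end{proof}

\begin{proof}[Verification of Examples 2.1 and 2.2]
Let $\pi_j$ be uniform on $\{Q_i:j<i\le2j\}$. Suppose that
\begin{equation}\label{ex}
\max_{j<i\le2j}Q_i^n(f_{i,n}>j)\to0 .
\end{equation}
Then \eqref{mix} and Lemma \ref{l1} show that $\pi_j$ concentrate at $P$ in
$\tau_n$. Hence $P\in\cl_n\Theta_1$.

In Example 2.1 we have $G_i(j)\le j^{-1/s_i}$, so \eqref{ex} holds with $n=1$.
The sets $\{x:x_i>\sqrt{s_i}\}$ show that $e_t(Q_i,P)\to1$ as $i\to\infty$, for
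each $t$. So for $a<1$ the set $\{Q\in\Theta_1:e_t(Q,P)\le a\}$ is finite, and
$\omega(\Theta_1,P)=1$.

In Example 2.2 take $n=d-1$ and $\kappa=(d-1)/(d-\frac12)<1$. Under $Q_i^n$ the
variable $\log f_{i,n}$ is normal with mean $\kappa\log i$ and variance
$2\kappa\log i$. Chebyshev's inequality gives \eqref{ex}, and so $r_{d-1}=1$.
With $d$ observations, let $Z_i$ be the sum of their $i$th coordinates divided
by $\sqrt d$. Fix $\kappa'$ with $1<\kappa'<d/(d-\frac12)$. Reject $P$ if
$Z_i>\sqrt{2\kappa'\log i}$ for some $i\ge m$. Then
$\alpha\le\sum_{i\ge m}i^{-\kappa'}$. Under $Q_i$ the mean of $Z_i$ exceeds the
threshold by $c\sqrt{\log i}$ for a constant $c>0$. Thus both errors tend to
zero as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t6}]
A net satisfies $\mu_\gamma^l\to\mu^l$ setwise for all $l\le k$ if and only if
$\tilde\mu_\gamma\to\tilde\mu$ in $\tau_k$. So if $\mu\mapsto\mu^2$ is
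continuous on $M$, Theorem \ref{t2} shows that all maps $\mu\mapsto\mu^l$ are
continuous on $M$. Conditioning on the pooled points of the $n$ processes, we
can write the power of any test as
\[
e^{-n\mu(\Omega)}\sum_{l\ge0}\frac{n^l}{l!}\,\mu^l(K_l),
\]
where $K_l$ is a test on $\Omega^l$ that does not depend on $\mu$. The series
converges uniformly where $\mu(\Omega)$ is bounded. Hence the power is
continuous on $M$. At a common point of the two closures this gives
$\alpha+\beta\ge1$.

Conversely, suppose that the map is discontinuous at $\mu\in M$. The total mass
is continuous, so as in \eqref{bad} there are a symmetric test $K$ on $\Omega^2$
and $\eta>0$ such that, for every $\eps>0$, the point $\mu$ lies in the closure
of
\[
\Theta_\eps=\{\mu'\in M:(\mu')^2(K)\ge\mu^2(K)+\eta,\
|\mu'(\Omega)-\mu(\Omega)|<\eps\}.
\]
Apply $K$ if the first process has exactly two points, and accept otherwise. The
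power at $\mu'$ is $\frac12e^{-\mu'(\Omega)}(\mu')^2(K)$. For small $\eps$, its
infimum over $\Theta_\eps$ exceeds its value at $\mu$. So $\{\mu\}$ and
$\Theta_\eps$ are not indistinguishable.
\end{proof}

\end{document}
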